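# The Exact Order of Representation Complexity in the Multi-View Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how large the intermediate representations of a multi-view encoder must be to match the joint-view information bottleneck (IB). Let $V$ views be conditionally independent given a $K$-valued target, and let them be fused along any tree of depth $D$. For every trade-off parameter in $[0,1)$ and every sufficiently small fixed tolerance, alphabets of size
$$\Theta\big(D^{(K-1)/2}+(\log V)^{\lfloor K/2\rfloor}\big)$$
are sufficient for all sources and necessary for some. If the views may first form a consensus and then send complements, the requirement drops to $\Theta(\log V)$ for every $K$. A consensus with $K$ values is enough, and further interaction does not improve the order. For $K\ge4$, the consensus-complement architecture therefore beats every one-pass tree by an unbounded factor.

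## I. Introduction

The IB principle [1] asks for a representation that is informative about a target and otherwise retains little of the data. With several views, one can concatenate them and solve a single-view problem, but the concatenated alphabet is exponential in the number of views.

Huang, El Gamal and El Gamal [2] proposed two ways to avoid this growth. One forms a consensus and adds a complement from each view. The other updates a representation one view at a time. They compared both with the joint-view solution on two-view examples, and they counted parameters for given representation alphabets. This leaves the central question of their performance-complexity trade-off open. How large must those alphabets be for the performance to survive, and which architecture needs the least?

Several lines of work address parts of this question. A single $M$-level quantizer loses $\Theta(M^{-2/(K-1)})$ nats about a $K$-valued target in the worst case [3], [4]. Using such a quantizer at every node shows that alphabets of size $O(V^{(K-1)/2})$ suffice on any tree. A nearly sufficient statistic nearly preserves the IB curve, and it can have bounded size when all the data are available at once [5], [6].

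For weak observations, Bhatt, Nazer, Ordentlich and Polyanskiy [7] showed that $\Theta(\log(1/I))$ levels are needed in the worst case to keep a fixed fraction of a mutual information $I$ when $K=2$. They gave the upper bound $O(\log^{K-1}(1/I))$ in general. Related results for binary testing, including sequential interaction, appear in [8], [9]. For larger $K$, the information in a single view is the wrong quantity to preserve: the distinctions that remain uncertain after fusion can account for a vanishing share of it.

For streams, polynomial lower bounds on the number of states are known for the coin problem [10], [11] and for retaining Gaussian Fisher information [12]. In decentralized detection, error exponents for a fixed binary problem are often insensitive to the tree and to feedback [13], [14].

We give matching bounds for every fusion tree and for the consensus-complement form. The converses apply to stochastic encoders and to the IB Lagrangian itself. On a balanced binary tree, the polynomial bound above becomes $\Theta((\log V)^{\lfloor K/2\rfloor})$. The exponent $\lfloor K/2\rfloor$ also explains what a consensus is for. Without one, a view must prepare for $\lfloor K/2\rfloor$ separate close contests between classes. The consensus tells it which contest matters.

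## II. Multiview Information Bottleneck

A *source* consists of a target $Y\in[K]$, $K\ge2$, and views $X=(X_1,\dots,X_V)$, $V\ge2$, with
$$p(x|y)=\prod_{i=1}^Vp_i(x_i|y).$$
The prior is arbitrary, and the view alphabets are finite but of any size. The encoder is designed with knowledge of the source. Logarithms are natural. For $Y\to X\to Z$ with $Z$ finite, put
$$\mathcal L_\gamma(Z)=\gamma I(X;Z)-I(Y;Z),\qquad \mathcal L_\gamma^*=\inf_Z\mathcal L_\gamma(Z).$$
We take $0\le\gamma<1$, since a constant $Z$ is optimal for $\gamma\ge1$. An encoder is *$\varepsilon$-optimal* if $\mathcal L_\gamma(Z)\le\mathcal L^*_\gamma+\varepsilon$.

We define the architectures only by what each component can see. The additional factorization constraints used in [2] to derive solvers are not imposed. All maps may be stochastic.

### A. Consensus-Complement Form

Each view first sends a symbol $A_i$ computed from $X_i$. A consensus $Z_c\in[K]$ is computed from $A_1,\dots,A_V$ and announced. Each view then sends a complement $Z_e^{(i)}$ computed from $(X_i,Z_c)$. The output $Z$ is generated from the consensus and the complements.

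The *cost* is the largest, over the views, of the product of the alphabet sizes of $A_i$ and $Z_e^{(i)}$. Let $M_{\rm cc}(\gamma,\varepsilon)$ be the least cost at which every source has an $\varepsilon$-optimal encoder.

As a benchmark, let the views write on a common blackboard in any fixed schedule, with any number of rounds and with shared randomness. The output is generated from the blackboard and that randomness. A view is charged the product of the alphabet sizes of all the symbols it writes. This defines $M_{\rm int}(\gamma,\varepsilon)\le M_{\rm cc}(\gamma,\varepsilon)$.

### B. Incremental Update and Tree Forms

A *fusion tree* $T$ is a rooted tree with one leaf per view and at least two children at each internal node. Its depth $D$ is the largest number of edges between the root and a leaf. Every node other than the root sends its parent one of at most $M$ symbols. A leaf sees its view, and an internal node sees its children's symbols. The root generates $Z$. Let $M_T(\gamma,\varepsilon)$ be the least $M$ for which every source has an $\varepsilon$-optimal encoder on $T$.

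The star, with $D=1$, encodes the views separately. The chain, with $D=V-1$, is the incremental form. Its message is everything retained from the earlier views.

## III. Main Results

**Theorem 1.** *For every $K\ge2$ and $\gamma\in[0,1)$ there is $\varepsilon_0>0$ such that, for all $0<\varepsilon<\varepsilon_0$ and every fusion tree $T$ with $V$ leaves and depth $D$,*
$$c\Big(D^{\frac{K-1}2}+(\log V)^{\lfloor K/2\rfloor}\Big)\le M_T(\gamma,\varepsilon)\le C\Big(D^{\frac{K-1}2}+(\log V)^{\lfloor K/2\rfloor}\Big).$$
*Here $c>0$ depends only on $K$, and $C$ only on $K$ and $\varepsilon$.*

**Theorem 2.** *For every $K\ge2$, $\gamma\in[0,1)$ and $0<\varepsilon<(1-\gamma)/4$,*
$$c\log V\le M_{\rm int}(\gamma,\varepsilon)\le M_{\rm cc}(\gamma,\varepsilon)\le C\log V.$$
*Here $c>0$ depends only on $\gamma$, and $C$ only on $K$ and $\varepsilon$.*

*Proof sketch.* Complete proofs are in the appendices.

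For achievability, we divide the classes into groups. Classes in one group have bounded total Hellinger distance, and classes in different groups are far apart. Within a group of $k$ classes, fusion amounts to adding independent vectors in $\mathbb R^{k-1}$. A node either quantizes its partial sum or forwards one exceptionally large summand. It never does both, so the two costs add, giving $D^{(k-1)/2}+\log V$.

A few pieces of the tree are set aside to identify the correct group. A one-pass encoder serves all groups at once, so their costs multiply. After a consensus, it serves only one.

For the converse, we pair the classes and give each pair evidence on $\log V$ scales. A leaf must report the scales of all $\lfloor K/2\rfloor$ pairs. The depth term comes from Gaussian views along a longest path. A singular integral estimate shows that the posterior of an accurate encoder stays spread out, so a constant fraction of the updates incur the full quantization error. Finally, one extra view converts posterior error into a gap in $\mathcal L_\gamma$. ∎

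The upper bounds hold for every $\varepsilon>0$ in a stronger form. The messages are deterministic and depend on neither the prior nor $\gamma$. They produce a summary with $C(K,\varepsilon)$ values. Every point of the joint-view IB curve can be attained from this summary with no increase in $I(X;Z)$ and a loss of at most $\varepsilon$ in $I(Y;Z)$.

## IV. Complexity Comparison

For fixed $K$, $\gamma$ and small $\varepsilon$, the theorems give the following orders.

| Architecture | Necessary and sufficient alphabet size |
|---|---|
| Incremental update | $V^{(K-1)/2}$ |
| Balanced binary tree | $(\log V)^{\lfloor K/2\rfloor}$ |
| Separate encoding | $(\log V)^{\lfloor K/2\rfloor}$ |
| Consensus-complement | $\log V$ |
| Arbitrary interaction | $\log V$ |

The first row remains valid if each update sees its new view unquantized, because Lemma 5 allows this. The balanced tree matches the star although each node has only two inputs. It replaces the joint table of $\prod_i|\mathcal X_i|$ entries by lookup tables with $\sum_i|\mathcal X_i|+O(V\log^KV)$ entries in total. These are followed by a single-view IB problem whose size does not depend on $V$.

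## V. Conclusion

Matching the joint-view IB on a tree has two separate costs, one from depth and one from the number of views. A $K$-valued consensus reduces the second to a single logarithm, which is optimal under arbitrary interaction. The results are worst-case statements for known sources, and the hard sources have view alphabets that grow with $V$. Our constants are large, and we have not determined their optimal dependence on $K$ and $\varepsilon$.

## Appendix A. Complexity Analysis

### A. Preliminaries

Write $\pi_A$ for the posterior of $Y$ given $A$, $|\cdot|$ for the Euclidean norm, and $h_{\rm b}$ for binary entropy. For a possibly randomized function $S$ of $X$, define its *loss* and *posterior error* by
$$\ell(S)=I(Y;X|S),\qquad \Delta(S)=\mathbb E|\pi_X-\pi_S|^2.$$
We use the following standard facts.

**(P1)** Pinsker's inequality gives $\ell\ge\Delta/2$. If $f$ is continuous on the simplex, then $\mathbb Ef(\pi_X)-\mathbb Ef(\pi_S)\to0$ uniformly as $\Delta\to0$. In particular, $\ell\to0$.

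**(P2)** If $P(A\ne A')\le\delta\le1/2$, then $H(Y|A)\le H(Y|A')+h_{\rm b}(\delta)+\delta\log K$. This follows by conditioning on whether $A=A'$.

**(P3)** If the views are partitioned into blocks and $S_b$ is a function of block $X_b$, then $\ell((S_b)_b)\le\sum_bI(Y;X_b|S_b)$. Replace the blocks one at a time. With $R$ denoting the other observations, a replacement loses
$$I(Y;X_b|S_b,R)\le I(Y,R;X_b|S_b)=I(Y;X_b|S_b).$$

**(P4)** The loss under any prior is at most $K$ times the loss under the uniform prior. This follows from
$$\ell(S)=\min_{Q_{X|S}}\sum_yp(y)\,{\rm KL}(P_{X|S,y}\|Q_{X|S}\mid P_{S|y}).$$
Rounding the uniform-prior posterior therefore reduces any observation to $C(K,\eta)$ values, with loss at most $\eta$ under every prior.

**(P5)** (See [5], [6].) Let $S$ be a deterministic function of $X$ with $\ell(S)\le\eta$. Given any $Z$, generate $Z'$ from $S$ using $P_{Z|S}$. Then $I(X;Z')=I(S;Z)\le I(X;Z)$, and
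$${\rm KL}(P_{YSZ}\|P_{YSZ'})=I(Y;Z|S)\le\eta.$$
Pinsker's inequality, a coupling and (P2) give $I(Y;Z')\ge I(Y;Z)-o(1)$ as $\eta\to0$, uniformly for fixed $K$.

For a set of classes $G$, define
$$h_i(G)=\sum_{\{y,y'\}\subset G}\ \sum_x\Big(\sqrt{p_i(x|y)}-\sqrt{p_i(x|y')}\Big)^2.$$
Let $k=|G|$, $p_y=p_i(\cdot|y)$ and $q_i=k^{-1}\sum_{y\in G}p_y$. Pointwise,
$$(p_y-q_i)^2\le\frac1k\sum_{y'\in G}(p_y-p_{y'})^2\le2q_i\sum_{y'\in G}(\sqrt{p_y}-\sqrt{p_{y'}})^2.$$
Hence, for $Y$ uniform on $G$,
$$\chi^2(p_y\|q_i)\le2h_i(G),\qquad I(Y;X_i)\le2h_i(G).\tag{1}$$

Let $\mathcal N_t$ be the $N(0,tI_d)$ density for $t>0$, and zero for $t\le0$. We use the weak type $(1,1)$ estimate for the heat equation [15], [16]. For $f\in C_c^\infty(\mathbb R^{1+d})$, a spatial multi-index with $|\beta|=2$, and space-time convolution,
$${\rm vol}\{|\partial_x^\beta(\mathcal N*f)|>\lambda\}\le C_d\|f\|_1/\lambda.\tag{2}$$

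### B. Achievability and Converse Lemmas

In Lemmas 1 and 2, the tree has at most $V$ leaves and depth at most $D$, where $V\ge2$ and $D\ge1$. Nodes with one child are allowed.

**Lemma 1.** *Let the leaves hold independent, centered, finitely valued vectors $\xi_i\in\mathbb R^r$, with $|\xi_i|\le1$ and $\sum_i\mathbb E|\xi_i|^2\le1$. For every $\eta>0$ there are deterministic messages $S_v$, including one at the root, each with at most $C(r,\eta)(D^{r/2}+\log V)$ values, such that*
$$\mathbb E\Big|\sum_i\xi_i-\mathbb E\Big[\sum_i\xi_i\,\Big|\,S_{\rm root}\Big]\Big|^2\le\eta.$$

**Lemma 2.** *Let $Y$ be uniform on $G$, with $|G|=k\ge2$, and suppose $\sum_ih_i(G)\le a$. For every $\eta>0$ there is a deterministic encoder whose messages have at most $C(D^{(k-1)/2}+\log V)$ values, and whose root output has at most $C$ values and loss at most $\eta$. Here $C=C(k,a,\eta)$.*

**Lemma 3.** *Give the leaves of $T$ nonnegative weights of total at most $U$, and let $\theta>0$. The leaves can be partitioned into at most $U/\theta+1$ blocks of two kinds. A heavy block is a single leaf of weight at least $\theta$. A light block has weight below $2\theta$ and is the leaf set of a rooted subtree $T_b$. The subtrees $T_b$ are edge-disjoint.*

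*Proof.* Remove the heavy leaves and work upward. Each node passes its parent a set of unassigned leaves of weight below $\theta$. An internal node merges the sets from its children one by one, and closes a block whenever the weight reaches $\theta$. It passes the remainder upward. The remainder at the root forms the last block. Let $T_b$ join the leaves of $b$ to the node where $b$ was closed. A set passed along an edge is never split, so each edge serves at most one block. ∎

The next three lemmas give the converses.

**Lemma 4.** *(a) Let $g=\lfloor K/2\rfloor$, $N\ge4$ and $L=\lfloor\log_4N\rfloor$. There is an $N$-view source for which any separate quantizers $S_i=f_i(X_i)$ with at most $(2L)^g/2$ values have $\Delta(S_1,\dots,S_N)\ge\delta_K>0$.*

*(b) Let $A\ge1$ and $L=\lfloor\log_4(N/A)\rfloor\ge1$. There is an $N$-view source with two equally likely classes and Bayes error at most $e^{-A/2}/2$, for which the transcript $\Pi$ of every deterministic blackboard protocol of cost $M$ satisfies $I(Y;\Pi)\le2AM/L$.*

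**Lemma 5.** *Let $d=K-1$, and let $\mu_1,\dots,\mu_K\in\mathbb R^d$ be the unit vertices of a centered regular simplex. Let $Y$ be uniform, with $n$ conditionally independent views $X_j\sim N(\mu_Y/n,I_d/n)$. If $S_0$ is constant and $S_j=f_j(S_{j-1},X_j)\in[M]$, then*
$$\Delta(S_n)\ge c_K\min\{1,nM^{-2/d}\}.$$

**Lemma 6.** *Given $K$, $\gamma\in[0,1)$ and $\delta>0$, there are a finite channel $P_{W|Y}$ and $\varepsilon_0>0$ with the following property. Append $W$ as a conditionally independent view to any source $(Y,X)$. Let $S$ be a randomized function of $X$ with $\mathbb E|\pi_X-\pi_S|^2\ge\delta$. Then every $Z$ generated from $(S,W)$ has $\mathcal L_\gamma(Z)\ge\mathcal L^*_\gamma+\varepsilon_0$ for the enlarged source.*

## Appendix B. Proof of Lemma 1

Write $i\preceq v$ if leaf $i$ lies in the subtree of $v$. Put
$$\Sigma_v=\sum_{i\preceq v}\xi_i,\qquad w_v=\sum_{i\preceq v}\big(\mathbb E|\xi_i|^2+1/V\big).$$
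Then $w_v\ge1/V$ and $\sum_vw_v\le2(D+1)$.

Fix $B\ge2$. Set $\hat\xi_i=0$ if $|\xi_i|\le V^{-1/2}$. Otherwise, round $\xi_i$ to a point $\hat\xi_i$ of a fixed net so that $|\xi_i-\hat\xi_i|\le|\xi_i|/B$. Covering the dyadic shells takes $C_rB^r\log V$ points. Fix a total order on these points and zero that is nondecreasing in norm. Let $J_v$ be the largest $\hat\xi_i$ with $i\preceq v$, and let
$$A_v=\{|J_v|>B\sqrt{w_v}\}.$$

*The encoder.* Define recursively $m_v=\mathbb E[\Sigma_v|S_v]$ and $x_v=\sum_cm_c$, where $c$ ranges over the children of $v$. At a leaf, $x_v=\xi_v$. On $A_v$, the node sends $J_v$. Otherwise it sends a quantized value of $x_v$, specified below, from a disjoint alphabet.

The node can carry out this rule. On $A_v$, a child containing the maximum has exceeded its own, smaller threshold and has sent $J_v$. Thus $A_v$ is determined by the children's messages.

By independence, $x_v$ is the conditional mean of $\Sigma_v$ given those messages. Orthogonality gives the distortion accumulation identity (cf. [17])
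$$\mathbb E|\Sigma_{\rm root}-m_{\rm root}|^2=\sum_v\mathbb E|x_v-m_v|^2.\tag{3}$$

*The contribution of $A_v^c$.* Let $\xi_i'=\xi_i\mathbf 1\{|\hat\xi_i|\le B\sqrt{w_v}\}$ and $a_v=\sum_{i\preceq v}\mathbb E\xi_i'$. We have $|\xi'_i|\le2B\sqrt{w_v}$, and $\Sigma_v=\sum_{i\preceq v}\xi'_i$ on $A_v^c$. Conditional Jensen and expansion of the fourth moment give
$$\mathbb E[|x_v-a_v|^4;A_v^c]\le\mathbb E\Big|\sum_{i\preceq v}(\xi'_i-\mathbb E\xi_i')\Big|^4\le(16B^2+3)w_v^2.$$

We use a moment-based quantizer in the manner of Pierce [18]. For an integer $n\ge1$, take the origin together with a $(4^j/n)$-net of the ball of radius $2^j$, for each $0\le j\le\log_2n$. This set has at most $C_rn^r$ points. Its distance from any $x$ is at most $4(1+|x|^2)/n$, with the origin serving when $|x|>n/2$.

Quantize $(x_v-a_v)/\sqrt{w_v}$ to this set. Since $m_v=\mathbb E[x_v|S_v]$ is the best predictor on each message value,
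$$\mathbb E[|x_v-m_v|^2;A_v^c]\le CB^2w_v/n^2.$$
With $n=\lceil B^2\sqrt{D+1}\rceil$, these terms sum to at most $C/B^2$.

*The contribution of $A_v$.* Put $u_v=|\Sigma_v-m_v|^2$. Given the children's messages, their errors are independent and centered. Therefore
$$\mathbb E[|x_v-m_v|^2;A_v]=\mathbb E[u_v;A_v]-\sum_c\mathbb E[u_c;A_v].$$
Let $v^+$ be the parent of $v$. At the root, set $w_{v^+}=\infty$ and $A_{v^+}=\emptyset$. The event $A_v\setminus A_{v^+}$ is contained in
$$F_v=\{B\sqrt{w_v}<|J_v|\le B\sqrt{w_{v^+}}\}.$$
Summing over $v$ gives
$$\sum_v\mathbb E[|x_v-m_v|^2;A_v]\le\sum_v\mathbb E[u_v;F_v]\le\sum_v\mathbb E[|\Sigma_v-J_v|^2;F_v].$$
The last step holds because $S_v$ determines $F_v$, and determines $J_v$ on that event.

Define $F_{v,i}$ like $F_v$, with $\hat\xi_i$ in place of $J_v$. It depends only on $\xi_i$. The last sum is at most
$$\sum_v\sum_{i\preceq v}\mathbb E[|\Sigma_v-\hat\xi_i|^2;F_{v,i}]\le\sum_v\sum_{i\preceq v}\mathbb E[|\xi_i-\hat\xi_i|^2+w_v;F_{v,i}].$$
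On $F_{v,i}$ we have $w_v<|\hat\xi_i|^2/B^2$, so the integrand is at most $4|\xi_i|^2/B^2$. For fixed $i$, the events $F_{v,i}$ are disjoint. The total is at most $4/B^2$.

Thus (3) is $O(B^{-2})$. Choose $B$ in terms of $\eta$. Each message has at most $C_r(n^r+B^r\log V)$ values. ∎

## Appendix C. Proof of Lemma 2

Let $Q=\prod_iq_i$, $r_{iy}=p_i(X_i|y)/q_i(X_i)$ and $L_y=\prod_ir_{iy}$. Symbols outside the support of $Q$ may be encoded arbitrarily. Put $\chi_{iy}=\mathbb E_Q(r_{iy}-1)^2$. By (1), $\sum_i\chi_{iy}\le2a$, so $\mathbb E_QL_y^2\le e^{2a}$. The law $P$ of the views has density $k^{-1}\sum_yL_y$ with respect to $Q$. Hence every event $E$ satisfies
$$P(E)\le e^a\sqrt{Q(E)}.\tag{4}$$

For $0<\tau<1$, put $\tilde r_{iy}=(1-\tau)r_{iy}+\tau$ and $\tilde L_y=\prod_i\tilde r_{iy}$. Then
$$\begin{aligned}\mathbb E_Q(L_y-\tilde L_y)^2&=\prod_i(1+\chi_{iy})-2\prod_i(1+(1-\tau)\chi_{iy})+\prod_i(1+(1-\tau)^2\chi_{iy})\\&\le\prod_i(1+\chi_{iy})-\prod_i(1+(1-\tau)\chi_{iy})\le2a\tau e^{2a}.\end{aligned}$$
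Let $\tilde\pi=\tilde L/\|\tilde L\|_1$. Since $\|L\|_1\|\pi_X-\tilde\pi\|_1\le2\|L-\tilde L\|_1$,
$$\mathbb E_P\|\pi_X-\tilde\pi\|_1\le2e^a\sqrt{2a\tau}.\tag{5}$$

Fix $y_0\in G$ and define
$$\xi_i=(\log\tilde r_{iy}-\log\tilde r_{iy_0})_{y\ne y_0}\in\mathbb R^{k-1}.$$
The vector $\tilde\pi$ is a Lipschitz (softmax) function of $\sum_i\xi_i$. Also $|\log\tilde r_{iy}|\le|r_{iy}-1|/\tau$ and $r_{iy}\le k$. After centering and scaling by a constant depending on $(k,a,\tau)$, Lemma 1 applies under $Q$.

Round the resulting estimate of the centered sum to a finite grid in a large ball. For any $\eta'>0$, Chebyshev's inequality shows that an output with $C(k,a,\tau,\eta')$ values determines $\tilde\pi$ to within $\eta'$, outside an event of $Q$-probability $\eta'$. By (4) and (5), its posterior error is arbitrarily small when $\tau$ and $\eta'$ are small. Apply (P1). ∎

## Appendix D. Proof of Lemma 4

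The construction is a multi-pair version of the geometric-scale examples in [7], [8]. There are $2g$ equally likely classes $(j,\pm)$, $j\in[g]$. Any remaining class has prior zero. A view takes the value $0$ or a value $(t,\sigma)\in[L]^g\times\{\pm1\}^g$. Define
$$q_j(t,\sigma)=\frac{A\,4^{t_j}}{N(2L)^g},\qquad \xi_j(t,\sigma)=\sigma_j2^{-t_j}.$$
Since $A4^L\le N$, these masses sum to at most one. Put the remaining mass at $0$ and set $\xi_j(0)=0$. Every view has the channel
$$p(x|j,\pm)=q_j(x)(1\pm\xi_j(x)).$$
Under $q_j$, the variable $\xi_j$ has mean zero and variance $A/N$.

*(a)* Take $A=1$. Let $m_{ij}(s)=\mathbb E_{q_j}[\xi_j|S_i=s]$ and $e_{ij}=\mathbb E_{q_j}(\xi_j-m_{ij})^2$. Then
$$\sum_je_{ij}\ge\frac1{N(2L)^g}\sum_{x\ne0}\sum_j\Big(1-\frac{m_{ij}(f_i(x))}{\xi_j(x)}\Big)^2.$$
Call $x\ne0$ *accurate* if all $g$ of its squares are below $1/16$. No real number approximates two different signed powers of two with relative error below $1/4$. Each message therefore represents at most one accurate symbol. At least half of the nonzero symbols are inaccurate, so
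$$\sum_je_{ij}\ge\frac1{32N}.\tag{6}$$

Consider the continuous function $f(\pi)=\sum_j\sqrt{\pi_{j,+}\pi_{j,-}}$. By conditional independence,
$$\mathbb Ef(\pi_S)-\mathbb Ef(\pi_X)=\frac1{2g}\sum_j\Big[\prod_i\mathbb E_{q_j}\sqrt{1-m_{ij}^2}-\prod_i\mathbb E_{q_j}\sqrt{1-\xi_j^2}\Big].$$
The second derivative of $\sqrt{1-x^2}$ is at most $-1$. Corresponding factors thus differ by at least $e_{ij}/2$, and each factor is at least $1-1/N$. By (6) and $(1-1/N)^{N-1}\ge1/3$, the difference is at least $1/(384g)$. Now (P1) gives $\Delta(S)\ge\delta_K$.

*(b)* Take $g=1$ and drop the index $j$. The Bhattacharyya coefficient of the two joint laws is $(\mathbb E_q\sqrt{1-\xi^2})^N\le e^{-A/2}$. This gives the bound on the Bayes error.

The inputs that produce a given transcript form a product set $\prod_iR_i(\Pi)$. Comparing with the transcript law under $q^{\otimes N}$ gives
$$I(Y;\Pi)\le\frac12\sum_\pm\sum_i\mathbb E_\pm\log\frac{p_\pm(R_i(\Pi))}{q(R_i(\Pi))}.$$
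Fix all views except $X_i$. The transcript is then determined by the symbols that view $i$ writes. So the possible sets $R_i$ partition its alphabet into at most $M$ cells. By ${\rm KL}\le\chi^2$, the conditional expectation of the $i$th term is at most
$$\sum_R\frac{\big(\sum_{x\in R}q(x)\xi(x)\big)^2}{q(R)}.$$
Put $\alpha=A/(2NL)$. If $t$ is the largest scale in a cell, its numerator is at most $(\alpha2^{t+1})^2$ and its denominator is at least $\alpha4^t$. Every cell contributes at most $4\alpha$. Hence $I(Y;\Pi)\le4\alpha MN=2AM/L$. ∎

## Appendix E. Proof of Lemma 5

We show that the law of the log-posterior follows a heat equation with a small second-order forcing term. Our use of (2) to exclude concentration is inspired by De Philippis and Rindler [19]. Constants in this proof depend only on $K$.

*A measure on log-posteriors.* For $p\in(0,\infty)^K$, let $m(p)=(\prod_yp_y)^{1/K}$. Define $b(p)\in\mathbb R^d$ by $p_y=m(p)e^{\langle\mu_y,b(p)\rangle}$. Associate with an observation $O$ the measure
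$$\rho[O](\phi)=K\,\mathbb E\big[m(\pi_O)\,\phi(b(\pi_O))\big]=\int m(p(o))\,\phi(b(p(o)))\,do,$$
where $p(o)$ is its likelihood vector. Combining conditionally independent observations convolves these measures. An observation with law $N(t\mu_Y,tI_d)$ has measure $e^{-t/2}\mathcal N_t$.

Put $t_j=j/n$ and
$$\rho_j=e^{t_j/2}\rho[S_j],\qquad \rho_j^-=e^{t_j/2}\rho[S_{j-1},X_j]=\rho_{j-1}*\mathcal N_{1/n},\qquad \sigma_j=\rho_j-\rho_j^-.$$
We claim that
$$|\sigma_j(\phi)|\le C\|\phi\|_{C^2}\,\sigma_j(1).\tag{7}$$
By conditional Jensen, it suffices to show that $m\cdot(C\|\phi\|_{C^2}\pm\phi\circ b)$ is concave. Differentiate along $p_y(1+sv_y)$ at $s=0$. The function is homogeneous of degree one, so its Hessian annihilates the radial direction, and we may assume $\sum_yv_y=0$. Then
$$m'=0,\qquad m''=-m|v|^2/K,\qquad |b'|\le C|v|,\qquad |b''|\le C|v|^2.$$
Thus $|(m\,\phi\circ b)''|\le C\|\phi\|_{C^2}m|v|^2$, which proves (7).

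Apply the Hahn–Banach and Riesz theorems to test functions that vanish at infinity along with their first two derivatives. They give signed measures $\nu_{j,\beta}$ such that
$$\sigma_j=\sum_{|\beta|\le2}\partial^\beta\nu_{j,\beta},\qquad \sum_{j,\beta}\|\nu_{j,\beta}\|\le C\alpha,$$
where
$$\alpha=\sum_j\sigma_j(1)=Ke^{1/2}\big(\mathbb Em(\pi_{S_n})-\mathbb Em(\pi_X)\big).$$
If $\alpha$ exceeds a fixed positive constant, (P1) proves the lemma. We may therefore assume that $\alpha$ is small.

*The measure stays spread out.* For $t_{j-1}<t<t_j$, define
$$\rho(t,\cdot)=\rho_{j-1}*\mathcal N_{t-t_{j-1}}=\mathcal N_t+\sum_{|\beta|\le2}\sum_{l<j}(\partial^\beta\mathcal N_{t-t_l})*\nu_{l,\beta}.$$
On $(0,1)\times\mathbb R^d$,
$${\rm vol}\{(t,x):|\rho(t,x)-\mathcal N_t(x)|>\lambda\}\le C\alpha/\lambda.\tag{8}$$
For the terms with $|\beta|\le1$, this follows from $\int_0^1\|\partial^\beta\mathcal N_t\|_1dt<\infty$. For $|\beta|=2$, apply (2) to truncated mollifications of $\sum_l\delta_{t_l}\otimes\nu_{l,\beta}$. The convolutions converge pointwise away from the times $t_l$, and Fatou's lemma passes the bound to the limit.

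Let $\mathcal B$ be the unit ball, and let $2c_0$ be the minimum of $\mathcal N_t(x)$ on $[1/2,1]\times\mathcal B$. For small $\alpha$, (8) shows that $\rho<c_0$ on a part of this cylinder of volume at most ${\rm vol}(\mathcal B)/8$. So there is a set of times of measure at least $1/4$ at which $\rho(t,\cdot)\ge c_0$ on at least half of $\mathcal B$. Call $j$ *good* if $(t_{j-1},t_j)$ contains such a time $t$. At least $n/4$ indices are good.

Any $M$ balls of radius $(4M)^{-1/d}$ cover at most a quarter of $\mathcal B$. For good $j$ we have $\rho_j^-=\rho(t,\cdot)*\mathcal N_{t_j-t}$, and the Gaussian factor gives $\mathcal B$ mass at least $c$. Conditioning on this Gaussian shift shows that every set $\mathcal A$ of at most $M$ points satisfies
$$\int_{|x|\le2}\min\{1,{\rm dist}(x,\mathcal A)^2\}\,\rho_j^-(dx)\ge cM^{-2/d}.\tag{9}$$

*Adding the errors.* Let $b_j^-=b(\pi_{S_{j-1},X_j})$ and $b_j=b(\pi_{S_j})$. The variable $b_j$ has at most $M$ values. Since $Km(\pi)\le1$, the law of $b_j^-$ dominates $e^{-1/2}\rho_j^-$.

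Put $O_j=(S_j,X_{j+1},\dots,X_n)$ and $F_j=\sum_{l>j}X_l$. Let $\Psi(x)$ be the probability vector proportional to $(e^{\langle\mu_y,x\rangle})_y$. Each $O_j$ is a function of $O_{j-1}$, so orthogonality gives
$$\Delta(S_n)=\sum_j\mathbb E|\pi_{O_{j-1}}-\pi_{O_j}|^2=\sum_j\mathbb E|\Psi(b_j^-+F_j)-\Psi(b_j+F_j)|^2.$$
Given $Y$, the sum $F_j$ is independent of $(b_j^-,b_j)$, and $|F_j|\le2$ with probability at least $c$. The map $\Psi$ is a diffeomorphism onto the open simplex. Hence $|\Psi(x)-\Psi(x')|\ge c\min\{1,|x-x'|\}$ whenever $|x|\le4$. By (9), every good index contributes at least $cM^{-2/d}$. ∎

## Appendix F. Proof of Lemma 6

For $\gamma=0$, take $W$ constant and use (P1). Assume $0<\gamma<1$. We pass through Chow's problem of classification with rejection [20]. A wrong guess costs $1$, and the rejection symbol $\perp$ costs $\gamma$.

*A decision problem that detects posterior error.* For $u\in[0,1]^K$, define the convex function
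$$\psi_u(\pi)=\max\big\{0,\ \max_y\pi_yu_y-(1-\gamma)\langle\pi,u\rangle\big\}.$$
Given $\pi\ne\pi'$, choose $y,y'$ with $\pi_y>\pi'_y$ and $\pi_{y'}<\pi'_{y'}$. Put $t=\max\{1,(1-\gamma)/\gamma\}$. There is $u$ supported on $\{y,y'\}$ with
$$\pi_yu_y>t\pi_{y'}u_{y'},\qquad \pi'_yu_y<t\pi'_{y'}u_{y'}.$$
The linear form indexed by $y$ is the unique maximizer in $\psi_u$ at $\pi$, and it is not a maximizer at $\pi'$. So the midpoint convexity inequality for this pair is strict.

By compactness, finitely many vectors $u^1,\dots,u^r$ give strictness for all pairs with $|\pi-\pi'|^2\ge\delta/2$. Define a view $U$ by $P(U=j|Y=y)=u^j_y/r$, with the remaining probability on one more symbol. Let $\psi=\sum_j\psi_{P(U=j|\cdot)}$, summed over all symbols. For some $\kappa_0>0$, all these pairs satisfy
$$\psi(\pi)+\psi(\pi')-2\psi\big((\pi+\pi')/2\big)\ge\kappa_0.$$

The Bayes risk given $(A,U)$ is $R(A)=\gamma-\mathbb E\psi(\pi_A)$. Jensen's inequality gives $\mathbb E\psi((\pi_X+\pi_S)/2)\ge\mathbb E\psi(\pi_S)$. Also, $|\pi_X-\pi_S|^2\ge\delta/2$ with probability at least $\delta/4$. Therefore
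$$R(S)-R(X)\ge\kappa:=\kappa_0\delta/4.\tag{10}$$

*The extra view.* Let $E$ be an independent Bernoulli variable with small mean $\theta$, and put $\Lambda=\log(1/\theta)\ge2$. Set $W=(0,Y)$ if $E=0$ and $W=(1,U)$ if $E=1$. Define
$$J(Z)=\mathcal L_\gamma(Z)+(1-\gamma)H(Y)=(1-\gamma)H(Y|Z)+\gamma I(X,W;Z|Y).$$

Let $Z^*$ equal $Y$ when $E=0$, and the Bayes action from $(X,U)$ when $E=1$. Let $a$ and $b$ be its error and rejection probabilities given $E=1$, so that $R(X)=a+\gamma b$. Then
$$H(Y|Z^*)\le h_{\rm b}(\theta a)+\theta\log K,\qquad H(Z^*|Y)\le h_{\rm b}(\theta(a+b))+\theta\log K.$$
Since $h_{\rm b}(\theta s)\le\theta s\Lambda+\theta$ for $s\in[0,1]$,
$$J(Z^*)\le\theta\big(\Lambda R(X)+1+\log K\big).\tag{11}$$

We next show that every $Z$ generated from $(S,W)$ satisfies
$$J(Z)\ge\theta\big(\Lambda R(S)-C_{K,\gamma}\log\Lambda\big).\tag{12}$$
We may assume $J(Z)\le\theta\Lambda$. Let $\hat y(Z)$ be the MAP estimate, and let $F=\{\hat y(Z)\ne Y\}$. Then
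$$P(F)\le H(Y|Z)\le\theta\Lambda/(1-\gamma).$$
Write $P_1$ and $\mathbb E_1$ for conditioning on $E=1$, and set
$$v=\log\frac{P_1(Z)}{P(Z)}\le\Lambda,\qquad w=-\log P(Y|Z)\ge0.$$
We have $H(Y|Z)\ge\theta\,\mathbb E_1w$, and
$$I(X,W;Z|Y)\ge I(E;Y,Z)\ge\theta\,{\rm KL}(P_{1,YZ}\|P_{YZ})\ge\theta\big(\mathbb E_1[v+w]-\log K\big).$$
Thus $J(Z)/\theta\ge\mathbb E_1[\gamma v+w]-\log K$.

Since $v+w\ge\log(P_1(Y,Z)/P(Y,Z))$, the log-sum inequality gives
$$\mathbb E_1[v+w;F]\ge P_1(F)\log\frac{P_1(F)}{P(F)}\ge\Lambda P_1(F)-C\log\Lambda.$$
Using $w\ge w\mathbf 1_F$, we obtain
$$J(Z)/\theta\ge\mathbb E_1[\gamma v+(\Lambda-v)\mathbf 1_F]-C\log\Lambda.$$
Put $s=v_+/\Lambda\in[0,1]$. The negative part of $v$ satisfies $\mathbb E_1v_-\le\mathbb E_1e^{-v}\le1$. Hence
$$J(Z)/\theta\ge\Lambda\,\mathbb E_1[\gamma s+(1-s)\mathbf 1_F]-C\log\Lambda.$$
The last expectation is the risk of rejecting with probability $s(Z)$ and otherwise guessing $\hat y(Z)$. Given $E=1$, this is a randomized rule based on $(S,U)$. Its risk is at least $R(S)$, which proves (12).

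By (10)–(12), $J(Z)-J(Z^*)\ge\theta(\kappa\Lambda-C\log\Lambda)$. For small enough $\theta=\theta(K,\gamma,\delta)$, this is at least $\varepsilon_0:=\theta$. ∎

## Appendix G. Proof of Theorems 1 and 2

### A. Upper Bounds

By (P4) and (P5), it suffices to construct, under the uniform prior, a deterministic summary of bounded size with arbitrarily small loss. Fix $0<\eta<1/(8K)$. All constants below depend only on $K$ and $\eta$. Choose $\lambda>0$ with $h_{\rm b}(e^{-\lambda/2}/2)\le\eta$.

*Grouping the classes.* For a pair of classes $f$, let $\mathsf H(f)=\sum_ih_i(f)$. Its square root is a pseudometric. Set
$$p(a)=\frac{\eta}{2K^4a},\qquad a_0=1,\qquad a_{j+1}=\max\{4a_j,\ 2\lambda/p(a_j)\}.$$
One of the first $K^2$ intervals $(a_j,a_{j+1}]$ contains no value of $\mathsf H$. For such a $j$, put $a=a_j$ and $p=p(a)$. By the triangle inequality, $\mathsf H\le a$ is an equivalence relation. Call its classes *groups*, and call a pair *separated* if it meets two groups. Then
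$$\sum_G\sum_ih_i(G)\le K^2a,\qquad \mathsf H(f)>2\lambda/p\quad\text{for separated }f.$$

*Assigning the views.* Apply Lemma 3 with
$$u_i=\sum_{f\text{ separated}}\frac{h_i(f)}{\mathsf H(f)},\qquad \theta=\frac p{32K^2}.$$
There are at most $N_0=K^2/\theta+1$ blocks. Independently give each light block one label. Each separated pair has probability $p$, and the label *main* has the remaining probability. A view is *available* to $f$ if it is heavy or its block has label $f$.

The available fraction of $\mathsf H(f)$ has mean at least $p$ and variance at most $2\theta p$. It falls below $p/2$ with probability at most $8\theta/p=1/(4K^2)$. The total of $\sum_Gh_i(G)$ over views in pair-labeled blocks has mean at most $K^4pa=\eta/2$. By Markov's inequality and a union bound, we can fix a labeling with both of the following properties:

1. The total of $\sum_Gh_i(G)$ over views in pair-labeled blocks is at most $\eta$.
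2. Every separated pair $f$ has a set $I_f$ of available views with $\lambda\le\sum_{i\in I_f}h_i(f)\le\lambda+2$.

For the upper limit in property 2, take a minimal set and use $h_i(f)\le2$.

*Encoding the blocks.* Each encoding below is chosen to have loss at most $\eta/N_0$.

- A heavy view uses the bounded summary from (P4).
- A block labeled $f$ runs Lemma 2 on $T_b$ for the pair $f$, using only its views in $I_f$.
- A main block runs Lemma 2 on $T_b$ once for each group with at least two classes.

All block outputs are forwarded to the root. Together they take a bounded number of values.

*Accuracy.* Under the uniform prior on a separated pair $f$, the Bhattacharyya coefficient of $X_{I_f}$ is $\prod_{i\in I_f}(1-h_i(f)/2)\le e^{-\lambda/2}$. Thus $H(Y|X_{I_f})\le\eta$. By (P3), the entropy given the outputs for $f$ and the heavy summaries is at most $2\eta$. These outputs therefore give a test for $f$ with error at most $4\eta$ under either class.

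Let $\Gamma$ be the group of $Y$. Let $\hat\Gamma$ be the group of a class that wins all its tests against classes in other groups, with an arbitrary default if there is none. If $Y$ wins all its tests, then $\hat\Gamma=\Gamma$. So $P(\hat\Gamma\ne\Gamma)\le4K\eta$.

Let $S^G$ consist of the heavy summaries and the main-block outputs for $G$. By (P3), (1) and property 1, its loss under the uniform prior on $G$ is at most $3\eta$. Consequently,
$$H(Y|\Gamma,S^\Gamma)\le H(Y|X,\Gamma)+3\eta\le H(Y|X)+3\eta.$$
By (P2), the bounded summary $S=(\hat\Gamma,S^{\hat\Gamma})$ satisfies
$$\ell(S)\le3\eta+h_{\rm b}(4K\eta)+4K\eta\log K.$$
This tends to zero with $\eta$.

*Cost on a tree.* An edge belongs to at most one $T_b$, and forwarding finished outputs costs a constant factor. Its alphabet therefore has size at most $C(\sqrt D+\log V)$ or
$$C\prod_{|G|\ge2}\big(D^{(|G|-1)/2}+\log V\big).$$
Each term of the expanded product has the form $(\log V)^jD^{s/2}$. If $s=0$, then $j\le\lfloor K/2\rfloor$. If $s>0$, counting classes gives $2j+s\le K-1$, so the term is at most $\max\{D,\log V\}^{(K-1)/2}$. Since $(K-1)/2\le\lfloor K/2\rfloor$, the upper bound of Theorem 1 follows.

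*Cost with a consensus.* Apply the construction to the star. In the first round, the heavy views and the views in pair-labeled blocks send their messages. Announce $Z_c=\hat\Gamma$, which has at most $K$ values. In the second round, the heavy views repeat their summaries, and each view in a main block sends only its message for the group $Z_c$. This determines the same $S$ at cost $C\log V$, which proves the upper bound of Theorem 2.

### B. Lower Bounds

A stochastic encoder is deterministic given an independent seed. We include the seed in the statistic $S$ or the transcript $\Pi$. The bounds in Lemmas 4 and 5 then hold by averaging.

*The number of views.* For $V\ge5$, put the source of Lemma 4(a) on $V-1$ leaves. On the last leaf, put the view $W$ from Lemma 6 with $\delta=\delta_K$. The output $Z$ is generated from $W$, the seed and the other leaves' messages. For $\varepsilon$ below a constant depending on $(K,\gamma)$, it follows that
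$$M_T(\gamma,\varepsilon)>\tfrac12\big(2\lfloor\log_4(V-1)\rfloor\big)^{\lfloor K/2\rfloor}.$$
Smaller $V$ are covered by adjusting $c$.

*The depth.* Take the source of Lemma 5 with $n=D$. Quantize each view finely enough that the resulting finite source $X'$ has $\mathbb E|\pi_X-\pi_{X'}|^2\le c_K/2$. This is possible by martingale convergence. An encoder of $X'$ is also an encoder of $X$. By orthogonality, every sequential encoder with $M\le D^{(K-1)/2}$ states has $\mathbb E|\pi_{X'}-\pi_{S_n}|^2\ge c_K/2$.

Let $v_0,\dots,v_D$ be a longest path from a leaf to the root. Every internal node on it has a child off the path. Put $X'_1$ at $v_0$. For $1\le j<D$, put $X'_{j+1}$ at a leaf in an off-path subtree of $v_j$. Put the view $W$ from Lemma 6, with $\delta=c_K/2$, in an off-path subtree of the root. Make all other views constant.

The messages along the path form a sequential encoder, and $Z$ is generated from its last message, the seed and $W$. Lemma 6 gives $M_T(\gamma,\varepsilon)>D^{(K-1)/2}$ for small enough $\varepsilon$. Taking the larger of the two lower bounds completes the proof of Theorem 1.

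*Interaction.* Use Lemma 4(b) with $N=V$. For a large enough $A=A(\gamma)$, the joint-view MAP estimate shows that
$$\mathcal L^*_\gamma\le-(1-\gamma)\log2+h_{\rm b}(e^{-A/2}/2)\le-(1-\gamma)/2.$$
Every protocol of cost $M\le L/(8A)$ has
$$\mathcal L_\gamma(Z)\ge-(1-\gamma)I(Y;\Pi)\ge-(1-\gamma)/4.$$
Thus $M_{\rm int}>\lfloor\log_4(V/A)\rfloor/(8A)$ when $V\ge4A$. Together with $M_{\rm int}\ge1$, this completes the proof of Theorem 2. ∎

## References

[1] N. Tishby, F. C. Pereira and W. Bialek, "The information bottleneck method," *Proc. Allerton Conf.*, 1999.

[2] T.-H. Huang, A. El Gamal and H. El Gamal, "On the multi-view information bottleneck representation," arXiv:2202.02684.

[3] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," arXiv:1701.02119.

[4] I. Tal, "On the construction of polar codes for channels with moderate input alphabet sizes," *IEEE Trans. Inf. Theory*, vol. 63, no. 3, 2017.

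[5] C. Hirche and A. Winter, "An alphabet-size bound for the information bottleneck function," *Proc. IEEE ISIT*, 2020.

[6] H. Tavakoli and B. Bose, "What should an information bottleneck encoder learn? Separating representation learning from rate control," arXiv:2610.36255.

[7] A. Bhatt, B. Nazer, O. Ordentlich and Y. Polyanskiy, "Information-distilling quantizers," arXiv:1812.03031.

[8] A. Pensia, V. Jog and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," arXiv:2206.02765.

[9] H. Kazemi, A. Pensia and V. Jog, "The sample complexity of distributed simple binary hypothesis testing under information constraints," *Proc. COLT*, 2025.

[10] M. Braverman, S. Garg and D. P. Woodruff, "The coin problem with applications to data streams," *Proc. IEEE FOCS*, 2020.

[11] M. Braverman, S. Garg and O. Zamir, "Tight space complexity of the coin problem," ECCC TR21-083, 2021.

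[12] Z. Wu, Z. Wang and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540.

[13] W. P. Tay, J. N. Tsitsiklis and M. Z. Win, "Data fusion trees for detection: Does architecture matter?" arXiv:0803.2337.

[14] W. P. Tay, "The value of feedback in decentralized detection," arXiv:1108.6121.

[15] E. B. Fabes and N. M. Rivière, "Singular integrals with mixed homogeneity," *Studia Math.*, vol. 27, 1966.

[16] P. R. Stinga and J. L. Torrea, "Hölder, Sobolev, weak-type and BMO estimates in mixed-norm with weights for parabolic equations," arXiv:1808.01311.

[17] Y. Yang, P. Grover and S. Kar, "Rate distortion for lossy in-network function computation: Information dissipation and sequential reverse water-filling," arXiv:1601.06224.

[18] J. N. Pierce, "Asymptotic quantizing error for unbounded random variables," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[19] G. De Philippis and F. Rindler, "On the structure of $\mathcal A$-free measures and applications," *Ann. of Math.*, vol. 184, 2016.

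[20] C. K. Chow, "On optimum recognition error and reject tradeoff," *IEEE Trans. Inf. Theory*, vol. 16, 1970.
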